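\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\large\bf Stochastic Convex Optimization with Fixed Point Constraints\\ under Ergodic Sampling and without Bounded Iterates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Iiduka's stochastic gradient and proximal point algorithms minimize an expected convex function over the common fixed points of sampled nonexpansive mappings in a Hilbert space. His convergence theorems assume bounded iterates and bounded waiting times between repetitions of a sample, which rules out independent sampling. Both assumptions are removed here. Consider any stationary ergodic sampling process, any averaged mappings, and step sizes $n^{-a}$ and $n^{-b}$ with $0<a<b<1$. The probability that the iterate lies in a given weakly compact set of non-solutions then tends to zero, and almost surely all weak cluster points along a set of iterations of density one are solutions. No iteration has to be discarded if the order is periodic. The same holds under independent, Markov, or reshuffled sampling if the iterates are bounded and the mappings are built from projections and forward--backward steps. In general, exceptional iterations cannot be avoided: two linear firmly nonexpansive mappings can almost surely produce a nonoptimal weak cluster point. This example also shows that the original theorems are false as stated.

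\section{Introduction}

In many convex programs, the objective is accessible only through samples, and projecting onto the feasible set is too expensive. Describing each constraint as the fixed point set of a computable nonexpansive mapping avoids the projection, and sampling one mapping per iteration keeps the iterations cheap.

Random projection methods \cite{bh,nedic,wb} treat merely convex objectives, but they work in finite dimensions and rely on an error bound or a regularity condition on the constraints. Random nonexpansive mappings have been used for feasibility problems \cite{cm}, best approximation \cite{mad}, and strongly convex minimization \cite{ae}. Recent stochastic Halpern methods solve unconstrained smooth problems \cite{cf} or find the nearest fixed point of a mean mapping with growing batches \cite{i26}.

The closest work is that of Iiduka \cite{i16}, which allows a merely convex objective, infinite dimensions, and firmly nonexpansive mappings without an error bound. Its main results \cite[Theorems 3.1 and 4.1]{i16} state that almost surely every weak sequential cluster point of an anchored gradient or proximal iteration is a solution. They assume that the iterates are bounded and that each sampled index recurs within a bounded time. For step sizes $\lambda_n=(n+1)^{-a}$ and anchor weights $\alpha_n=(n+1)^{-b}$, they require $0<a<b<1-a$.

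The first contribution of this paper is a convergence theorem for the same two algorithms that needs neither bounded iterates nor bounded return times (Theorem \ref{thm:main}). It covers all stationary ergodic sampling processes, all averaged mappings, and the range $0<a<b<1$. For periodic orders it gives the full conclusion of \cite{i16}. In general it gives that conclusion in probability, and almost surely along a set of iterations of density one.

The second contribution concerns the remaining iterations. They are harmless, on bounded runs, for a class of mappings that includes those in the experiments of \cite{i16} (Theorem \ref{thm:descent}). They are also harmless, for suitable steps, when only the gradients are sampled at random (Corollary \ref{cor:cyclic}). For general firmly nonexpansive mappings, however, the almost sure conclusion fails for \emph{every} admissible choice of step sizes (Theorem \ref{thm:counter}). It fails under independent sampling and also under the sampling assumptions of \cite{i16}. The change in the mode of convergence in Theorem \ref{thm:main} is therefore necessary.

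Several tools have precedents. Proving that successive iterates differ by $o(\lambda_n)$ is a standard step in hierarchical fixed point problems \cite{i16,mm}. Here this is done for the laws of the iterates, by coupling two runs with shifted samples; for related couplings, see \cite{df,sk}. Section \ref{sec:4} uses a past iterate as a reference point, as in \cite{sz}, and a frequency condition in the style of \cite{kc}.

Section \ref{sec:2} states the problem. Section \ref{sec:3} proves the main theorem and a rate of convergence. Section \ref{sec:4} treats mappings of descent type, Section \ref{sec:5} gives the counterexample, and Section \ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

\subsection{Notation and definitions}

Throughout, $H$ is a separable real Hilbert space, $\N=\{0,1,\dots\}$, and $t_+=\max\{t,0\}$. The letter $C$ denotes constants that may change from line to line. The density of $A\subset\N$ is $\lim_n \#(A\cap[0,n))/n$. A mapping $T\colon H\to H$ is \emph{averaged} if, for some $\nu>0$,
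\[
\|Tx-Ty\|^2+\nu\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\qquad(x,y\in H).
\]
Firm nonexpansivity is the case $\nu=1$.

The following facts can be found in \cite{bc}. If $T$ is nonexpansive, $u_k\rightharpoonup u$, and $u_k-Tu_k\to0$, then $Tu=u$ (demiclosedness). Compositions and convex combinations with positive weights of averaged mappings are averaged; their fixed points are the common fixed points, provided one exists. A continuous convex function is weakly lower semicontinuous and has subgradients everywhere. If it is bounded on bounded sets, then it is Lipschitz continuous, with bounded subgradients, on bounded sets.

\subsection{Main problem and propositions}

\begin{prob}\label{prob}
Let $\mathcal I$ be a finite set, and let $p_i>0$ $(i\in\mathcal I)$ sum to one. Assume that
\begin{enumerate}
\item[{\rm(A1)}] each $T^{(i)}\colon H\to H$ is averaged, with a common constant $\nu$;
\item[{\rm(A2)}] each $f^{(i)}\colon H\to\mathbb R$ is convex and continuous.
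\end{enumerate}
Minimize $f:=\sum_ip_if^{(i)}$ over $X:=\bigcap_i\Fix(T^{(i)})$. The solution set $X^\star$ is assumed to be nonempty.
\end{prob}

Fix $x^\star\in X^\star$ and put $f^\star:=f(x^\star)$. The two algorithms of \cite{i16} are treated together by defining a step $G^{(i)}_\lambda$ and a value $\phi^{(i)}_\lambda$:
\begin{align*}
\text{gradient variant:}\quad&G^{(i)}_\lambda x:=x-\lambda\nabla f^{(i)}(x),&
\phi^{(i)}_\lambda(x)&:=f^{(i)}(x)-\tfrac\lambda2\|\nabla f^{(i)}(x)\|^2,\\
\text{proximal variant:}\quad&G^{(i)}_\lambda x:=\mathrm{Prox}_{\lambda f^{(i)}}(x),&
\phi^{(i)}_\lambda(x)&:=f^{(i)}(G^{(i)}_\lambda x)+\tfrac1{2\lambda}\|x-G^{(i)}_\lambda x\|^2.
\end{align*}
Set $G^{(i)}_0:=\mathrm{Id}$ and $\phi^{(i)}_0:=f^{(i)}$. The gradient variant is always understood to carry the assumption that
\begin{enumerate}
\item[(A3)] each $f^{(i)}$ has an $L$-Lipschitz continuous gradient.
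\end{enumerate}
Put $\bar\lambda:=1/(2L)$ for the gradient variant and $\bar\lambda:=1$ for the proximal variant.

The first proposition compares two different step sizes. Its error term is a difference of values, which will telescope in expectation. This is what makes a boundedness assumption unnecessary.

\begin{prop}\label{prop:two}
Fix $i$, write $h:=f^{(i)}$, and omit the superscripts. For $x,y\in H$, $\lambda\in(0,\bar\lambda]$, and $\mu\in[0,\bar\lambda]$,
\begin{align}
\|G_\lambda x-G_\mu y\|^2&\le\|x-y\|^2+2(\mu-\lambda)\big(\phi_\lambda(x)-\phi_\mu(y)\big),\label{two}\\
2\lambda\phi_\lambda(x)&\ge2\lambda h(G_\lambda x)+\tfrac12\|x-G_\lambda x\|^2,\label{env}\\
\|G_\lambda x-x^\star\|&\le\|x-x^\star\|+C\lambda.\label{drift}
\end{align}
\end{prop}

\begin{proof}
Write $G_\lambda x=x-\lambda a$ and $G_\mu y=y-\mu b$. Here $a=\nabla h(x)$ and $b=\nabla h(y)$ in the gradient variant, while $a\in\partial h(G_\lambda x)$ and $b\in\partial h(G_\mu y)$ in the proximal variant. We have the identity
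\begin{equation}\label{id}
\|\lambda a-\mu b\|^2=\lambda\mu\|a-b\|^2+(\lambda-\mu)(\lambda\|a\|^2-\mu\|b\|^2).
\end{equation}
In the gradient variant, the standard inequality $\langle a,y-x\rangle\le h(y)-h(x)-\|a-b\|^2/(2L)$ and its counterpart for $b$ give
\[
\|G_\lambda x-G_\mu y\|^2\le\|x-y\|^2+2(\mu-\lambda)(h(x)-h(y))-\tfrac{\lambda+\mu}L\|a-b\|^2+\|\lambda a-\mu b\|^2 .
\]
Since $\lambda\mu\le(\lambda+\mu)/L$, \eqref{id} yields \eqref{two}. In the proximal variant, the subgradient inequalities give
\[
\|x-y\|^2\ge\|G_\lambda x-G_\mu y\|^2+2(\lambda-\mu)(h(G_\lambda x)-h(G_\mu y))+\|\lambda a-\mu b\|^2,
\]
and \eqref{id} again yields \eqref{two}.

Inequality \eqref{env} is immediate in the proximal variant. In the gradient variant it follows from $h(x-\lambda a)\le h(x)-\lambda(1-L\lambda/2)\|a\|^2$. Finally, $G_\lambda$ is nonexpansive by \eqref{two}, and $\|G_\lambda x^\star-x^\star\|\le\lambda\|g\|$ for $g\in\partial h(x^\star)$. In the proximal variant, this last bound holds because $x^\star=G_\lambda(x^\star+\lambda g)$. This proves \eqref{drift}.
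\end{proof}

The second proposition is a standard fact about recursions.

\begin{prop}\label{prop:rec}
Let $0<\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $c>0$, and let $h_n>0$ satisfy $h_{n+1}/h_n=1+o(\alpha_n)$. Suppose that $t_n,b_n\ge0$ and that $t_{n+1}\le(1-c\alpha_n)t_n+\alpha_nb_n$ for large $n$. Then $\limsup_nt_n/h_n\le(4/c)\limsup_nb_n/h_n$.
\end{prop}

\begin{proof}
For large $n$, we have $t_{n+1}/h_{n+1}\le(1-c\alpha_n/2)t_n/h_n+2\alpha_nb_n/h_n$. Iterate this inequality, using the fact that the products of the factors $1-c\alpha_n/2$ tend to zero.
\end{proof}

\section{Gradient and proximal algorithms under ergodic sampling}\label{sec:3}

The two variants of the following iteration are Algorithms 1 and 2 of \cite{i16}.

\begin{algorithm}[H]
\caption{Anchored stochastic gradient or proximal algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE deterministic $x_0\in H$ and $(\alpha_n),(\lambda_n)\subset(0,1]$; samples $(w_n)\subset\mathcal I$
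\FOR{$n=0,1,\dots$}
\STATE $z_n:=G^{(w_n)}_{\lambda_n}x_n$
\STATE $y_n:=T^{(w_n)}z_n$
\STATE $x_{n+1}:=\alpha_nx_0+(1-\alpha_n)y_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions for convergence analysis}

\begin{assum}\label{as:step}
With $\Delta_n:=\lambda_n-\lambda_{n+1}$, the step sizes satisfy
\begin{enumerate}
\item[{\rm(S1)}] $\lambda_n\to0$, \ $\alpha_n/\lambda_n\to0$, \ $1/\lambda_{n+1}-1/\lambda_n\to0$;
\item[{\rm(S2)}] $\alpha_{n+1}-\alpha_n=o(\alpha_n^2)$, \ $\Delta_n=o(\alpha_n\lambda_n)$, \ $\Delta_{n+1}-\Delta_n=o(\alpha_n^2\lambda_n)$.
\end{enumerate}
\end{assum}

Both conditions hold for
\begin{equation}\label{power}
\lambda_n=(n+1)^{-a},\qquad\alpha_n=(n+1)^{-b},\qquad0<a<b<1.
\end{equation}
Condition (S2) implies $1/\alpha_n=o(n)$, so $\sum_n\alpha_n=\infty$. Condition (S1) implies $1/\lambda_n=o(n)$ and, for each $t>0$,
\begin{equation}\label{slow}
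\lambda_k/\lambda_n\to1\quad\text{uniformly for }|k-n|\le t/\lambda_n .
\end{equation}

\begin{assum}\label{as:erg}
The law of $(w_n)$ is absolutely continuous with respect to the law of a stationary ergodic process with one-dimensional distribution $(p_i)$.
\end{assum}

This covers independent sampling from $(p_i)$ and irreducible Markov chains with invariant distribution $(p_i)$ and any initial state. It also covers periodic orders and independent uniform reshuffling in each cycle, since these become stationary and ergodic when the starting phase is chosen uniformly at random.

\subsection{Convergence analysis}

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:step} and \ref{as:erg} hold, and let $(x_n)$ be generated by either variant of Algorithm \ref{alg}.
\begin{enumerate}
\item[{\rm(i)}] For every weakly compact set $W$ disjoint from $X^\star$, we have $\mathbb P(x_n\in W)\to0$.
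\item[{\rm(ii)}] Almost surely, there is a set $\mathcal N\subset\N$ of density one such that all weak sequential cluster points of $(x_n)_{n\in\mathcal N}$ lie in $X^\star$.
\item[{\rm(iii)}] If $(w_n)$ is a fixed periodic order, all weak sequential cluster points of $(x_n)_{n\in\N}$ lie in $X^\star$.
\end{enumerate}
\end{thm}

The theorem does not assert that cluster points exist. If $(x_n)$ is bounded in probability, (i) says that $\mathbb P(x_n\in U)\to1$ for every weakly open $U\supset X^\star$.

The proof rests on three lemmas. All three conclusions pass to absolutely continuous laws, so we assume in the proof that $(w_n)$ is itself stationary and ergodic. Only indices with $\lambda_n\le\bar\lambda$ are considered. Put
\[
\rho_n:=\lambda_n/\alpha_n,\qquad D_n:=\|z_n-x^\star\|^2-\|y_n-x^\star\|^2\ge\nu\|z_n-y_n\|^2 .
\]

\begin{lem}\label{lem:basic}
Whatever the values of $x_n$ and $w_n$,
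\begin{equation}\label{energy}
D_n+2\lambda_n\big(\phi^{(w_n)}_{\lambda_n}(x_n)-f^{(w_n)}(x^\star)\big)\le\|x_n-x^\star\|^2-\|x_{n+1}-x^\star\|^2+\alpha_n\|x_0-x^\star\|^2 .
\end{equation}
Under Assumption \ref{as:step}, $\|x_n\|+\|y_n\|+\|z_n\|\le C\rho_n$, where $C$ does not depend on the samples.
\end{lem}

\begin{proof}
For \eqref{energy}, apply \eqref{two} with $\mu=0$ and $y=x^\star$, and use $\|x_{n+1}-x^\star\|^2\le\alpha_n\|x_0-x^\star\|^2+\|y_n-x^\star\|^2$. By \eqref{drift},
\[
\|x_{n+1}-x^\star\|\le(1-\alpha_n)\|x_n-x^\star\|+C\alpha_n\rho_n .
\]
Apply Proposition \ref{prop:rec} with $h_n=\rho_n$ and with $t_n$ equal to the largest of the finitely many possible values of $\|x_n-x^\star\|$. The bounds on $z_n$ and $y_n$ then follow from \eqref{drift} and (A1).
\end{proof}

Let $x'_n,y'_n$ be generated from the same $x_0$ and the same step sizes, but with the shifted samples $w'_n:=w_{n+1}$. By stationarity, $(x'_n,w'_n)$ and $(x_n,w_n)$ have the same law.

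\begin{lem}\label{lem:shift}
Under the assumptions of Theorem \ref{thm:main}, $e_n:=\E\|x_{n+1}-x'_n\|^2=o(\lambda_n^2)$.
\end{lem}

\begin{proof}
Put $F_n:=\E[\phi^{(w_n)}_{\lambda_n}(x_n)]-f^\star$. Inequality \eqref{env}, the subgradient inequality at $x^\star$, and Lemma \ref{lem:basic} give $F_n\ge-C\rho_n$. Taking expectations in \eqref{energy} gives
\[
2\lambda_nF_n\le\E\big[\|x'_n-x^\star\|^2-\|x_{n+1}-x^\star\|^2\big]+C\alpha_n\le C\rho_n\sqrt{e_n}+C\alpha_n .
\]
Hence
\begin{equation}\label{Fn}
|F_n|\le C\rho_n\Big(1+\frac{\sqrt{e_n}}{\lambda_n}\Big)\le C\,\frac{\lambda_n^2+e_n}{\alpha_n\lambda_n}.
\end{equation}
Next,
\begin{equation}\label{diff}
x_{n+2}-x'_{n+1}=(1-\alpha_n)(y_{n+1}-y'_n)+(\alpha_{n+1}-\alpha_n)(x_0-y_{n+1}).
\end{equation}
By convexity, the squared norm of this vector is at most
\[
(1-\alpha_n)\|y_{n+1}-y'_n\|^2+C(\alpha_{n+1}-\alpha_n)^2\rho_n^2/\alpha_n,
\]
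and the last term is $o(\alpha_n\lambda_n^2)$ by (S2). Both $y_{n+1}$ and $y'_n$ are computed with the index $w_{n+1}$. Thus (A1) and \eqref{two} imply
\begin{equation}\label{erec}
e_{n+1}\le(1-\alpha_n)\big(e_n+2\Delta_n(F_{n+1}-F_n)\big)+o(\alpha_n\lambda_n^2).
\end{equation}

Define $c_n:=(1-\alpha_{n-1})\Delta_{n-1}$ and $v_n:=e_n-2c_nF_n$. By (S2), $c_n=o(\alpha_n\lambda_n)$ and $c_n-\Delta_n=o(\alpha_n^2\lambda_n)$. The first of these estimates and \eqref{Fn} give
\begin{equation}\label{ve}
|v_n-e_n|\le o(1)(\lambda_n^2+e_n),
\end{equation}
so $\lambda_n^2+e_n\le2(\lambda_n^2+(v_n)_+)$ for large $n$. The second estimate, \eqref{Fn}, and \eqref{erec} now give
\begin{align*}
v_{n+1}&\le(1-\alpha_n)\big(v_n+2(c_n-\Delta_n)F_n\big)+o(\alpha_n\lambda_n^2)\\
&\le(1-\alpha_n)v_n+o(\alpha_n)(\lambda_n^2+e_n)
\le(1-\alpha_n/2)(v_n)_++o(\alpha_n\lambda_n^2).
\end{align*}
Proposition \ref{prop:rec} with $h_n=\lambda_n^2$ yields $(v_n)_+=o(\lambda_n^2)$, and \eqref{ve} finishes the proof.
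\end{proof}

For a word $\mathbf i=(i_0,\dots,i_{\ell-1})\in\mathcal I^\ell$, let $S_{n,\mathbf i}(x)$ be the value of $x_{n+\ell}$ obtained from $x_n=x$ with the samples $\mathbf i$. The anchor $x_0$ is unchanged.

\begin{lem}\label{lem:block}
Assume {\rm(S1)}. Let $n_k\to\infty$ and $u_k\rightharpoonup u$, and suppose that
\[
\Gamma:=\liminf_{k\to\infty}\frac{\|u_k-x^\star\|^2-\|S_{n_k,\mathbf i}(u_k)-x^\star\|^2}{2\ell\lambda_{n_k}}<+\infty .
\]
Then $u\in\bigcap_j\Fix(T^{(i_j)})$ and $\Gamma\ge\frac1\ell\sum_j\big(f^{(i_j)}(u)-f^{(i_j)}(x^\star)\big)$.
\end{lem}

\begin{proof}
Pass to a subsequence along which the lower limit is a limit. Let $x_k^j,z_k^j,y_k^j$ be the points in step $j$ of the block that starts at $u_k$. They are bounded by \eqref{drift}, so the values $f^{(i_j)}(z_k^j)$ are bounded below. By \eqref{energy} and \eqref{env}, the quotient defining $\Gamma$ is at least
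\[
\frac1\ell\sum_{j=0}^{\ell-1}\left[\frac{\frac12\|x_k^j-z_k^j\|^2+\nu\|z_k^j-y_k^j\|^2}{2\lambda_{n_k}}+\frac{\lambda_{n_k+j}}{\lambda_{n_k}}\big(f^{(i_j)}(z_k^j)-f^{(i_j)}(x^\star)\big)\right]-o(1).
\]
Therefore $x_k^j-z_k^j\to0$ and $z_k^j-y_k^j\to0$. Since also $x_k^{j+1}-y_k^j\to0$, we obtain $z_k^j\rightharpoonup u$ for every $j$. Demiclosedness gives the first assertion, and weak lower semicontinuity gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $W$ as in (i), and choose a closed ball $B\supset W$ with center $x^\star$ and radius $R$. Define the Lipschitz function
\[
\Psi(x):=\min\{\|x-x^\star\|^2,R^2\}.
\]
Choose $M>0$ such that $f^{(i)}-f^{(i)}(x^\star)\ge-M$ on $B$ for all $i$. Since $W\cap X$ is weakly compact and contains no solution, there is $\eta\in(0,1]$ such that $f-f^\star\ge\eta$ on $W\cap X$.

Let $\epsilon\in(0,1)$. Call a word \emph{good} if each $i$ occurs in it with relative frequency $q_i\ge(1-\epsilon)p_i$. Put $\chi(\mathbf i):=0$ for good words and $\chi(\mathbf i):=1$ otherwise. By the ergodic theorem, we can fix $\ell$ such that $\E\chi(w_0,\dots,w_{\ell-1})\le\epsilon$. We claim that, for all large $n$, all $x\in H$, and all $\mathbf i\in\mathcal I^\ell$,
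\begin{equation}\label{key}
\frac{\Psi(x)-\Psi(S_{n,\mathbf i}(x))}{2\ell\lambda_n}\ge\eta\mathbf 1_W(x)-(M+2)(\epsilon+\chi(\mathbf i)).
\end{equation}

For $x\notin B$, the left side is nonnegative and the claim is clear. Suppose that it fails along $n_k\to\infty$ at points $u_k\in B$. We may assume that $\mathbf i$ is fixed, that $u_k\rightharpoonup u\in B$, and that $\mathbf 1_W(u_k)=\iota$ is constant. For $x\in B$, the left side of \eqref{key} is at least the quotient in Lemma \ref{lem:block}. Hence
\[
\sum_iq_i\big(f^{(i)}(u)-f^{(i)}(x^\star)\big)\le\eta\iota-(M+2)(\epsilon+\chi(\mathbf i)).
\]
The left side is at least $-M$, so $\mathbf i$ must be good. It then contains every index, and the lemma gives $u\in X$. Moreover, $u\in W$ if $\iota=1$. Writing $q_i=(1-\epsilon)p_i+(q_i-(1-\epsilon)p_i)$ shows that the left side is at least
\[
(1-\epsilon)\eta\iota-\epsilon M\ge\eta\iota-(M+1)\epsilon .
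\]
This contradiction proves \eqref{key}.

(i) Lemma \ref{lem:shift} gives $|\E\Psi(x_n)-\E\Psi(x_{n+1})|\le2R\sqrt{e_n}=o(\lambda_n)$. Apply \eqref{key} with $x=x_n$ and $\mathbf i=(w_n,\dots,w_{n+\ell-1})$, and take expectations. This yields
\[
\eta\limsup_n\mathbb P(x_n\in W)\le2(M+2)\epsilon,
\]
and $\epsilon$ is arbitrary.

(ii) Summation by parts and (S1) give
\[
\sum_{n<N}\frac{\Psi(x_n)-\Psi(x_{n+\ell})}{\lambda_n}\le C+R^2\sum_{n<N}\Big|\frac1{\lambda_{n+\ell}}-\frac1{\lambda_n}\Big|=o(N).
\]
Average \eqref{key} over $n<N$, apply the ergodic theorem to $\chi$, and let $\epsilon\to0$ along a sequence. It follows that $\{n:x_n\in W\}$ almost surely has density zero.

By separability, $X^\star$ is a countable intersection of half-spaces $\{x:\langle a_j,x\rangle\le b_j\}$. The sets
\[
W_{j,k}:=\{x:\|x\|\le k,\ \langle a_j,x\rangle\ge b_j+1/k\}\qquad(k\ge1)
\]
are weakly compact and disjoint from $X^\star$. A sequence converging weakly to a point outside $X^\star$ eventually lies in one of them. For any countable family of sets of density zero, a diagonal argument gives a set of density one that meets each member in a finite set. Applied to the sets $\{n:x_n\in W_{j,k}\}$, this produces $\mathcal N$.

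(iii) A periodic order has positive probability under the stationary law obtained by randomizing its phase. By (i), its run visits each $W_{j,k}$ only finitely often.
\end{proof}

Part (iii) also gives an almost sure result for arbitrary averaged mappings when the constraints are visited cyclically. It includes the single-constraint iteration \cite[(3.3)]{i16}. The proof compares the run with a deterministic one, as in \cite{cf}.

\begin{cor}\label{cor:cyclic}
Assume {\rm(A3)} and \eqref{power} with $b<4a/3$. Let $(w_n)$ be a periodic order containing every index, let $(j_n)$ be independent with distribution $(p_i)$, and let
\[
x_{n+1}:=\alpha_nx_0+(1-\alpha_n)T^{(w_n)}\big(x_n-\lambda_n\nabla f^{(j_n)}(x_n)\big).
\]
Then, almost surely, all weak sequential cluster points of $(x_n)$ lie in $X^\star$. If the mappings $\nabla f^{(i)}-\nabla f$ are bounded, $4a/3$ can be replaced with $2a$.
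\end{cor}

\begin{proof}
Let $(\bar x_n)$ be the run that uses $\nabla f$ at each step. Theorem \ref{thm:main}(iii) applies to it, so it suffices to show that $r_n:=\|x_n-\bar x_n\|\to0$ almost surely.

The growth bound in Lemma \ref{lem:basic} holds with the same proof. Hence $\xi_n:=\lambda_n(\nabla f-\nabla f^{(j_n)})(x_n)$ has conditional mean zero and norm at most $\sigma_n:=C\lambda_n\rho_n$. In the bounded case, take $\sigma_n:=C\lambda_n$. In either case, $\sigma_n^2/\alpha_n=O(n^{-c})$ for some $c>0$.

Since $\mathrm{Id}-\lambda_n\nabla f$ is nonexpansive, $r_{n+1}\le(1-\alpha_n)\|u_n+\xi_n\|$, where $u_n$ is determined by the past and $\|u_n\|\le r_n$. Let $q>1/c$ be an integer, and expand $(\|u_n\|^2+2\langle u_n,\xi_n\rangle+\|\xi_n\|^2)^q$. The term linear in $\xi_n$ has mean zero, so Young's inequality gives
\[
\E r_{n+1}^{2q}\le(1-\alpha_n)\E r_n^{2q}+C\big(\sigma_n^2\E r_n^{2q-2}+\sigma_n^{2q}\big)\le(1-\alpha_n/2)\E r_n^{2q}+C\alpha_nn^{-cq}.
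\]
By Proposition \ref{prop:rec}, $\E r_n^{2q}=O(n^{-cq})$, which is summable.
\end{proof}

\subsection{Convergence rate analysis}

This subsection and Section \ref{sec:4} use the following condition, which is automatic under (A3).
\begin{enumerate}
\item[(A4)] Each $f^{(i)}$ is bounded on bounded sets.
\end{enumerate}
On a bounded run, (A4) gives $\|z_n-x_n\|\le C\lambda_n$. Hence \eqref{energy} and \eqref{env} imply
\begin{equation}\label{energy2}
D_n+2\lambda_n\big(f^{(w_n)}(x_n)-f^{(w_n)}(x^\star)\big)\le\|x_n-x^\star\|^2-\|x_{n+1}-x^\star\|^2+C(\alpha_n+\lambda_n^2).
\end{equation}

\begin{prop}\label{prop:rate}
Assume {\rm(A4)}, \eqref{power}, and independent sampling from $(p_i)$. If $(x_n)$ is bounded by a deterministic constant, then, for all $i\in\mathcal I$ and $n\ge1$,
\[
\E f(x_n)-f^\star\le Cn^{-\min\{a,\,b-a,\,1-b\}},\qquad\E\|x_n-T^{(i)}x_n\|^2\le Cn^{-a}.
\]
\end{prop}

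The boundedness hypothesis holds if each $T^{(i)}$ is followed by the projection onto a ball containing $x^\star$. For $(a,b)=(1/3,2/3)$, both bounds are $O(n^{-1/3})$.

\begin{proof}
On bounded sets, $\|G_\lambda x-G_\mu x\|\le C|\lambda-\mu|$. In the proximal variant this follows from $G_\lambda x=G_\mu(x+(\mu-\lambda)g)$, where $g=(x-G_\lambda x)/\lambda$. Thus \eqref{diff} shows that $d_n:=\|x_{n+1}-x'_n\|$ satisfies
\begin{equation}\label{drec}
d_{n+1}\le(1-\alpha_n)d_n+C(|\Delta_n|+|\alpha_{n+1}-\alpha_n|),
\end{equation}
where only the bound on the unshifted run is used. Proposition \ref{prop:rec} gives $\E d_n\le C\lambda_nn^{b-1}$. Since $w_n$ is independent of $x_n$, taking expectations in \eqref{energy2} yields
\[
\E D_n+2\lambda_n(\E f(x_n)-f^\star)\le C(\lambda_nn^{b-1}+\alpha_n+\lambda_n^2).
\]
This proves the first bound and shows that $\E D_n\le C\lambda_n$. The second bound follows from $p_i\E\|x_n-T^{(i)}x_n\|^2\le\E\|x_n-T^{(w_n)}x_n\|^2\le C(\E D_n+\lambda_n^2)$.
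\end{proof}

\begin{rem}
The step sizes of \cite[Assumption 3.1]{i16} satisfy (S1), $\sum_n\alpha_n=\infty$, and $|\Delta_n|+|\alpha_{n+1}-\alpha_n|=o(\alpha_n\lambda_n)$. For a periodic order with a bounded run, (A4) and \eqref{drec} then give $d_n=o(\lambda_n)$ for that order and, inductively, for each of its shifts. This replaces Lemma \ref{lem:shift}, which is the only use of (S2) in the proof of Theorem \ref{thm:main}. So the argument also recovers the periodic case of \cite[Theorem 3.1]{i16} for all of its step sizes.
\end{rem}

\section{Almost sure convergence for mappings of descent type}\label{sec:4}

\subsection{Assumptions for convergence analysis}

For an averaged mapping $T$ with $Tx^\star=x^\star$, put $D_T(y):=\|y-x^\star\|^2-\|Ty-x^\star\|^2$. Say that $T$ is \emph{of descent type} if, for some $\kappa>0$,
\begin{equation}\label{dt}
\|Tx-u\|^2\le\|x-u\|^2+\kappa\big(D_T(y)+\|y-u\|^2\big)\qquad(x,y,u\in H).
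\end{equation}
This section assumes that
\begin{enumerate}
\item[(A5)] each $T^{(i)}$ is of descent type.
\end{enumerate}

\begin{prop}\label{prop:class}
The class of mappings of descent type is closed under compositions and convex combinations. It contains
\[
T=(1-\theta)\mathrm{Id}+\theta Q,\qquad Q=\mathrm{Prox}_g\circ(\mathrm{Id}-\nabla h),
\]
whenever $g$ is proper, lower semicontinuous, and convex, $h$ is convex with an $L_h$-Lipschitz gradient, $x^\star$ minimizes $g+h$, $L_h\le1$, $0<\theta\le1$, and $\theta+L_h<2$.
\end{prop}

This includes projections and proximity operators. With $\theta=1/2$ and $L_h=1$, it includes the mappings used in \cite[Section 5]{i16}.

\begin{proof}
For convex combinations, use the convexity of $\|\cdot\|^2$ on both sides of \eqref{dt}. For $T_2T_1$, apply \eqref{dt} to $T_1$ with $y$ and to $T_2$ with $T_1y$. Then use $D_{T_1}(y)+D_{T_2}(T_1y)=D_{T_2T_1}(y)$ and $\|y-T_1y\|^2\le CD_{T_1}(y)$.

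Let $\Phi:=g+h$. The subgradient inequality for $g$ at $Qx$, together with the convexity and smoothness of $h$, gives the usual forward--backward inequality
\[
\|Qx-v\|^2\le\|x-v\|^2-(1-L_h)\|x-Qx\|^2+2(\Phi(v)-\Phi(Qx)).
\]
With $c:=(2-\theta-L_h)/\theta>0$, it follows that
\[
\|Tx-v\|^2\le\|x-v\|^2-c\|x-Tx\|^2+2\theta(\Phi(v)-\Phi(Qx)).
\]
The choice $(x,v)=(y,x^\star)$ gives $c\theta^2\|y-Qy\|^2+2\theta(\Phi(Qy)-\min\Phi)\le D_T(y)$. The choice $v=Qy$ then gives
\begin{align*}
\|Tx-u\|^2-\|x-u\|^2&\le D_T(y)-c\|x-Tx\|^2+2\langle x-Tx,u-Qy\rangle\\
&\le D_T(y)+\|u-Qy\|^2/c.
\end{align*}
Since $\|y-Qy\|^2\le CD_T(y)$, \eqref{dt} follows.
\end{proof}

For $t>0$, let $J_n(t):=\{k\in\N:0<\lambda_n(n-k)\le t\}$. Given $\ell$, call $m$ \emph{complete} if $\{w_m,\dots,w_{m+\ell-1}\}=\mathcal I$. The next assumption concerns a single sequence of indices.

\begin{assum}\label{as:win}
There are $\ell\ge1$ and $\delta>0$ such that, for all $i\in\mathcal I$ and $t>0$,
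\begin{gather*}
\lambda_n\#\{k\in J_n(t):w_k=i\}\to p_it,\\
\liminf_{n\to\infty}\lambda_n\#\{m\in J_n(2t)\setminus J_n(t):m\text{ is complete}\}\ge\delta t .
\end{gather*}
\end{assum}

Under (S1), this holds with uniform $(p_i)$ for every concatenation of permutations of $\mathcal I$, however they are chosen. It holds almost surely for independent sampling and for irreducible Markov chains if also $\lambda_n\log n\to0$. Indeed, the frequency of a fixed word in $J_n(t)$ deviates from its stationary value by a fixed amount with probability at most $Ce^{-c/\lambda_n}$. The Borel--Cantelli lemma then applies for rational $t$, which suffices by monotonicity.

\subsection{Convergence analysis}

\begin{thm}\label{thm:descent}
Assume {\rm(A4)}, {\rm(A5)}, and {\rm(S1)}. Let $(w_n)$ satisfy Assumption \ref{as:win}, and suppose that the corresponding run of Algorithm \ref{alg} is bounded. Then
\[
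\|x_n-T^{(i)}x_n\|\to0\quad(i\in\mathcal I)\qquad\text{and}\qquad f(x_n)\to f^\star .
\]
In particular, all weak sequential cluster points of $(x_n)$ lie in $X^\star$.
\end{thm}

These hypotheses are in force in the following three lemmas, and \eqref{slow} is used throughout. Put $E_m:=D_m+\dots+D_{m+\ell-1}$. The constants $C$ do not depend on the parameters $s$, $t$, and $N$ below.

\begin{lem}\label{lem:ref}
If $m$ is large and complete, then $\|x_m-T^{(i)}x_m\|^2\le C(E_m+\lambda_m^2)$ for all $i$. Moreover, for $k\ge m$,
\begin{equation}\label{ref}
\|x_k-x_m\|^2\le C(k-m)(E_m+\lambda_m^2)+\sum_{j=m}^{k-1}\Big[2\lambda_j\big(f^{(w_j)}(x_m)-f^{(w_j)}(x_j)\big)+C(\alpha_j+\lambda_j^2)\Big].
\end{equation}
\end{lem}

\begin{proof}
Since $\|x_{j+1}-x_j\|\le\sqrt{D_j/\nu}+C\lambda_j$, we have $\|z_j-x_m\|^2\le C(E_m+\lambda_m^2)$ for $m\le j<m+\ell$. Given $i$, choose such a $j$ with $w_j=i$. Then \eqref{dt} with $y=z_j$ and $u=x_m$ gives
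\[
\|T^{(i)}x-x_m\|^2\le\|x-x_m\|^2+C(E_m+\lambda_m^2)\qquad(x\in H).
\]
The choice $x=x_m$ proves the first assertion. For \eqref{ref}, apply this inequality in each iteration from $m$ to $k-1$, together with \eqref{env} and with \eqref{two} for $\mu=0$ and $y=x_m$. The anchoring step contributes at most $\alpha_j\|x_0-x_m\|^2$.
\end{proof}

\begin{lem}\label{lem:sel}
Fix $t>0$ and an integer $N\ge1$. For large $n$ and any numbers $b_k\ge0$, there is a complete $m\in J_n(2^Nt)\setminus J_n(t)$ such that
\[
(n-m)b_m\le\frac4{\delta N}\sum_{k\in J_n(2^Nt)}b_k .
\]
\end{lem}

\begin{proof}
One of the sets $J_n(2^jt)\setminus J_n(2^{j-1}t)$, $1\le j\le N$, carries at most a fraction $1/N$ of the sum. It contains at least $\delta2^{j-2}t/\lambda_n$ complete indices, and each satisfies $n-m\le2^jt/\lambda_n$. Choose one with the smallest $b_m$.
\end{proof}

\begin{lem}\label{lem:avg}
We have $\|x_n-T^{(i)}x_n\|\to0$ for all $i$. Moreover, for each $t>0$,
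\begin{equation}\label{avg}
\max_{m\in J_n(t)}\Big|\sum_{j=m}^{n-1}\lambda_j\big(f^{(w_j)}(u_j)-f(u_j)\big)\Big|\to0
\end{equation}
for each of the choices $u_j=x_j$, $u_j=x_m$, and $u_j=x^\star$.
\end{lem}

\begin{proof}
Summing \eqref{energy2} gives $\sum_{k\in J_n(1)}E_k\le C$. Apply Lemma \ref{lem:sel} with $t=2^{-N}/N$ and $b_k=E_k$. This gives a complete $m\in J_n(1/N)\setminus J_n(2^{-N}/N)$ with $(n-m)E_m\le C/N$. By Lemma \ref{lem:ref},
\[
\|x_m-T^{(i)}x_m\|^2+\max_{m\le k\le n}\|x_k-x_m\|^2\le C/N+o(1).
\]
Since $N$ is arbitrary, the residuals at $x_n$ tend to zero, and
\[
\omega(s):=\limsup_{n\to\infty}\max_{k\in J_n(s)}\|x_k-x_n\|\to0\qquad(s\to0).
\]

To prove \eqref{avg}, cut $[m,n)$ from the right into at most $2t/s$ intervals of the form $J_{n'}(s)$ and one shorter remainder. On each full interval, replacing $u_j$ with $u_{n'}$ changes the sum by at most $Cs\omega(s)+o(1)$. The resulting sum is $o(1)$ by Assumption \ref{as:win}. The remainder contributes at most $Cs$. Thus the upper limit in \eqref{avg} is at most $C(t\omega(s)+s)$. Let $s\to0$.
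\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:descent}]
By Lemma \ref{lem:avg} and demiclosedness, all weak sequential cluster points lie in $X$. Boundedness and weak lower semicontinuity therefore give $\liminf_nf(x_n)\ge f^\star$.

Fix $N$, and put $b_k:=E_k+\lambda_n(f(x_k)-f^\star)_+$. Summing \eqref{energy2} and using \eqref{avg} together with this lower limit gives $\sum_{k\in J_n(2^N)}b_k\le C$ for large $n$. Lemma \ref{lem:sel} with $t=1$ provides a complete $m\in J_n(2^N)$ such that
\[
\lambda_n(n-m)>1,\qquad(n-m)b_m\le C/N.
\]
Hence $f(x_m)-f^\star\le C/N$. By \eqref{ref} and \eqref{avg},
\[
\|x_n-x_m\|^2\le C(n-m)E_m+2\sum_{j=m}^{n-1}\lambda_j(f(x_m)-f(x_j))+o(1)\le C(n-m)b_m+o(1).
\]
Since $f$ is Lipschitz continuous on bounded sets, $\limsup_nf(x_n)\le f^\star+C/\sqrt N$. Letting $N\to\infty$ gives $f(x_n)\to f^\star$. Weak lower semicontinuity then shows that every weak sequential cluster point is optimal.
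\end{proof}

\section{A counterexample for general firmly nonexpansive mappings}\label{sec:5}

Let $\mathcal I=\{+1,-1\}$ and $p_{\pm1}=1/2$, and consider two sampling schemes:
\begin{enumerate}
\item[(a)] the $w_n$ are independent fair signs;
\item[(b)] $w_{3j}=+1$, $w_{3j+1}=-1$, and the $w_{3j+2}$ are independent fair signs.
\end{enumerate}

\begin{thm}\label{thm:counter}
For any step sizes satisfying {\rm(S1)}, there is an instance of Problem \ref{prob} in which $T^{(\pm1)}$ are linear and firmly nonexpansive, $f^{(+1)}=f^{(-1)}$ satisfies {\rm(A3)}, and $X^\star=\{0\}$, such that both variants of Algorithm \ref{alg}, started at $x_0=0$, have the following properties.
\begin{enumerate}
\item[{\rm(i)}] For every sequence of indices, $\sup_n\|x_n\|\le2$.
\item[{\rm(ii)}] Under each of {\rm(a)} and {\rm(b)}, $(x_n)$ almost surely has a weak sequential cluster point outside $X^\star$.
\end{enumerate}
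\end{thm}

Consequently, $\mathcal N$ cannot be replaced with $\N$ in Theorem \ref{thm:main}(ii), and (A5) cannot be dropped from Theorem \ref{thm:descent}. In the construction, the objective slowly builds up a vector in a remote coordinate plane. An atypical stretch of samples then rotates this vector into a position where it pushes the first coordinate away from zero.

\begin{proof}
\emph{Step 1: the problem.}
Let $H=\mathbb R\oplus\ell^2(\mathbb C)$, regarded as a real Hilbert space with points $x=(s,(\zeta_k)_{k\ge1})$. For parameters $g_k\in(0,2^{-k}]$ and $\theta_k\in(0,1)$ chosen below, define
\begin{gather*}
T^{(\pm1)}(s,\zeta):=\big(s,(\cos\theta_k\,e^{\pm\mathrm i\theta_k}\zeta_k)_k\big),\qquad
K:=\{(s,\zeta):s+\re\zeta_k\ge0\text{ for all }k\},\\
f(x):=\tfrac12s^2+\tfrac12\operatorname{dist}(x,K)^2+\tfrac12\sum_kg_k|\zeta_k-1|^2 .
\end{gather*}
Since $\cos\theta\,e^{\mathrm i\theta}=(1+e^{2\mathrm i\theta})/2$, both mappings are firmly nonexpansive. Their fixed point set is $\mathbb R\times\{0\}$. The function $f$ is convex with a $2$-Lipschitz gradient, and $X^\star=\{0\}$.

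For $s\ge0$, we have $P_Kx-x=(\tau,(\mu_k)_k)$, where
\[
\mu_k=(-s-\tau-\re\zeta_k)_+,\qquad\tau=\sum_k\mu_k .
\]
Indeed, these are sufficient optimality conditions for the projection. They hold with $\tau=0$ if $x\in K$, and otherwise with some $\tau>0$ by the intermediate value theorem. They imply
\begin{equation}\label{proj}
0\le\mu_k\le(-\re\zeta_k)_+,\qquad0\le\tau\le\sup_k|\zeta_k|,\qquad2\tau\ge-s-\re\zeta_k .
\end{equation}
Steps 2--4 treat the gradient variant. With $\tau_n$ and $\mu_{k,n}$ evaluated at $x_n$, it reads
\begin{align}
s_{n+1}&=(1-\alpha_n)\big((1-\lambda_n)s_n+\lambda_n\tau_n\big),\label{srec}\\
\zeta_{k,n+1}&=(1-\alpha_n)\cos\theta_k\,e^{\mathrm iw_n\theta_k}\big((1-\lambda_ng_k)\zeta_{k,n}+\lambda_n(g_k+\mu_{k,n})\big).\label{zrec}
\end{align}

\emph{Step 2: boundedness.}
By \eqref{proj} and $\lambda_n\le2(1-\lambda_ng_k)$, adding $\lambda_n\mu_{k,n}$ does not increase the modulus of $(1-\lambda_ng_k)\zeta_{k,n}$. Induction therefore gives
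\begin{equation}\label{bounds}
0\le s_n\le1,\qquad|\zeta_{k,n}|\le1,\qquad|\zeta_{k,n+1}|\le\cos\theta_k\,(|\zeta_{k,n}|+\lambda_ng_k).
\end{equation}
Choose the parameters recursively, starting with $N_0:=1$. Given $N_{k-1}$, put $g_k:=2^{-k}/N_{k-1}$ and choose $\theta_k$ as in Step 3. Since $\lambda_n\to0$, we can then choose $N_k>N_{k-1}$ such that
\[
\sum_{j<n}\lambda_j(\cos\theta_k)^{n-j}\le2^{-k}\qquad(n\ge N_k).
\]
By \eqref{bounds}, $|\zeta_{k,n}|\le2^{-k}$ unless $N_{k-1}<n<N_k$. For each $n$, at most one $k$ is exceptional. Thus $\|x_n\|^2\le2+\sum_k4^{-k}<4$, which proves (i).

\emph{Step 3: choice of $\theta_k$.}
Fix $k$, and put $g:=g_k$, $\epsilon:=10^{-3}$, and $S:=2\epsilon+1/(4g)$. Let $\Theta$ be the continuous function on $[0,\infty)$ that rises linearly from $0$ to $2\pi$ on $[0,\epsilon]$, rises linearly from $2\pi$ to $4\pi$ on $[S-\epsilon,S]$, and is constant elsewhere. For a large multiple $n_*\ge k$ of $3$, set
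\[
\lambda:=\lambda_{n_*},\qquad\theta_k:=\sqrt{g\lambda},\qquad P:=3\lceil S/(3\lambda)\rceil .
\]
Call a multiple $m$ of $3$ \emph{successful} if $\vartheta_n:=\theta_k\sum_{j=m}^{n-1}w_j$ satisfies
\[
|\vartheta_n-\Theta(\lambda(n-m))|<\epsilon\qquad(m\le n\le m+P).
\]

Interpolate $\vartheta_n$ linearly on the time scale $\lambda(n-m)$. By Donsker's theorem, as $n_*\to\infty$ this path converges in law on $[0,S+3]$ to a Brownian motion. Its variance parameter is $g$ under (a) and $g/3$ under (b). Brownian motion lies in each uniform neighborhood of $\Theta$ with positive probability. Hence, under both schemes and for all large $n_*$, the probability of success is at least some $q=q(g)\in(0,1)$.

Choose $M$ with $(1-q)^M\le2^{-k}$. Successes at $m=n_*+jP$, $0\le j<M$, are independent events. So at least one occurs with probability at least $1-2^{-k}$. Finally, take $n_*$ large enough for the estimates in Step 4. There, $o(1)$ refers to $n_*\to\infty$ with $g$ and $M$ fixed, and it does not depend on the parameters of the other coordinates.

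\emph{Step 4: a success forces $s_n>10^{-7}$ for some $n\in[m,m+P]$.}
By (S1) and \eqref{slow}, $\lambda_n=(1+o(1))\lambda$ and $\alpha_n=o(\lambda)$ uniformly on $[n_*,n_*+MP]$. Put $\xi_n:=e^{-\mathrm i\vartheta_n}\zeta_{k,n}$. Then \eqref{zrec} becomes
\begin{equation}\label{xirec}
\xi_{n+1}=\beta_n\xi_n+\gamma_n(g+\mu_{k,n})e^{-\mathrm i\vartheta_n},\qquad
\beta_n=1-(\tfrac32+o(1))g\lambda,\quad\gamma_n=(1+o(1))\lambda,
\end{equation}
with real $\beta_n$ and $\gamma_n$. Let $m_1:=m+\lceil\epsilon/\lambda\rceil$ and $m_2:=m+\lfloor(S-\epsilon)/\lambda\rfloor$.

The interval $[m_1,m_2)$ contains $(1+o(1))/(4g\lambda)$ indices. On it, $\re e^{-\mathrm i\vartheta_n}\ge\cos\epsilon$, and every product of consecutive $\beta_n$ lies in $[0.6,1]$ because $e^{-3/8}>0.6$. Iterating \eqref{xirec}, taking real parts, and using $\mu_{k,n}\ge0$, we obtain
\[
|\xi_{m_1}|+|\xi_{m_2}|\ge0.15\cos\epsilon-o(1)\ge0.1 .
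\]
So one of these two numbers, say $\xi$, has modulus at least $0.05$. Let $\Lambda:=[m,m_1]$ if it is $\xi_{m_1}$, and $\Lambda:=[m_2,m+P]$ otherwise.

The interval $\Lambda$ contains $(1+o(1))\epsilon/\lambda$ indices. Since $g\le1/2$ and $\mu_{k,n}\le1$, \eqref{xirec} gives $|\xi_{n+1}-\xi_n|\le(9/4+o(1))\lambda$. Therefore $|\xi_n-\xi|\le3\epsilon$ on $\Lambda$, and
\[
|\zeta_{k,n}-e^{\mathrm i\Theta(\lambda(n-m))}\xi|\le4\epsilon\qquad(n\in\Lambda).
\]
On $\Lambda$, the point $e^{\mathrm i\Theta}\xi$ makes one full turn at constant speed. Its real part is thus at most $-0.025$ for a fraction $1/3+o(1)$ of the indices. Hence $\re\zeta_{k,n}\le-0.021$ at no fewer than $\epsilon/(4\lambda)$ interior indices of $\Lambda$.

Suppose that $s_n\le10^{-7}$ throughout $\Lambda$. By \eqref{proj}, $\tau_n\ge0.01$ at the indices just found. By \eqref{srec},
\begin{equation}\label{sinc}
s_{n+1}-s_n\ge\lambda\tau_n/2-2\lambda s_n .
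\end{equation}
So $s_n$ increases across $\Lambda$ by at least $\epsilon/800-3\epsilon\cdot10^{-7}>10^{-7}$, a contradiction.

By the Borel--Cantelli lemma, almost surely a success occurs for all large $k$. Then $s_n>10^{-7}$ infinitely often. By (i), there is a weak sequential cluster point whose first coordinate is at least $10^{-7}$. This proves (ii).

\emph{Step 5: the proximal variant.}
Now $z_n=(s',\zeta')$ solves
\[
(1+\lambda_n)s'=s_n+\lambda_n\tau_n,\qquad(1+\lambda_ng_k)\zeta'_k=\zeta_{k,n}+\lambda_n(g_k+\mu_{k,n}),
\]
where $(\tau_n,(\mu_{k,n})_k)=P_Kz_n-z_n$. The inclusion $K+(1,0)\subset K$ gives $\tau_n\ge0$. Thus $s_n\ge0$ implies $s'\ge0$, and \eqref{proj} applies at $z_n$. Since $\mu_{k,n}>0$ only if $\re\zeta'_k<0$, we get $(1+\lambda_ng_k)|\zeta'_k|\le|\zeta_{k,n}|+\lambda_ng_k$. This yields \eqref{bounds} again.

The same two equations give \eqref{xirec} and \eqref{sinc}. They also show that $s'-s_n$ and $\zeta'_k-\zeta_{k,n}$ are $O(\lambda)$, so the bound $\tau_n\ge0.01$ in Step 4 persists. Steps 2--4 therefore apply, and $n_*$ can be chosen to serve both variants.
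\end{proof}

\begin{rem}
The problem statement in \cite{i16} refers to independent samples, whereas its Assumption 3.2(i) requires bounded return times. For a nondegenerate distribution these requirements are incompatible, and Theorem \ref{thm:counter} covers each of them. Under (b), every index returns within three steps. Assumption 3.2(ii) of \cite{i16} holds with $\beta=1$ because $\|x-T^{(+1)}x\|=\|x-T^{(-1)}x\|$, and Assumption 3.2(iii) holds because the two objectives coincide. The iterates are bounded, and all step sizes allowed there satisfy (S1). Fixing one of the bad sample paths gives a counterexample with deterministic return times. Hence \cite[Theorems 3.1 and 4.1]{i16} do not hold as stated.

The difficulty lies in the proof of \cite[Lemma 3.1]{i16}. It bounds $\|x_{n+1+m(n)}-x_{n+1}\|$ in terms of $\|x_{n+m(n)}-x_n\|$ and then continues the induction with $\|x_{n+m(n-1)}-x_n\|$. That step is justified when the return time $m(n)$ is constant, that is, for periodic orders.
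\end{rem}

\section{Conclusion}\label{sec:6}

The anchored gradient and proximal algorithms were analyzed under arbitrary stationary ergodic sampling, without bounded iterates or bounded return times. Optimality holds in probability, and almost surely outside a set of iterations of density zero. That set can be taken empty for periodic orders and, under the usual sampling schemes, for bounded runs with mappings of descent type. It cannot be removed for general firmly nonexpansive mappings. Whether it can be removed for such mappings under independent random reshuffling is not settled here.

\begin{thebibliography}{99}\small
\bibitem{ae} S. S. Alaviani and N. Elia, Distributed multiagent convex optimization over random digraphs, IEEE Trans. Automat. Control 65 (2020).
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
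\bibitem{bh} P. Bianchi and W. Hachem, Dynamical behavior of a stochastic forward-backward algorithm using random monotone operators, arXiv:1508.02845.
\bibitem{cf} V. Colao and K. R. Foglia, On the convergence of HalpernSGD, arXiv:2601.18906.
\bibitem{cm} P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, arXiv:2504.02761.
\bibitem{df} P. Diaconis and D. Freedman, Iterated random functions, SIAM Rev. 41 (1999).
\bibitem{i16} H. Iiduka, Two stochastic optimization algorithms for convex optimization with fixed point constraints, arXiv:1604.04713.
\bibitem{i26} H. Iiduka, Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems, arXiv:2604.21443.
\bibitem{kc} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.
\bibitem{mad} J. I. Madariaga, An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891.
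\bibitem{mm} P.-E. Maing\'e and A. Moudafi, Strong convergence of an iterative method for hierarchical fixed-point problems, Pac. J. Optim. 3 (2007).
\bibitem{nedic} A. Nedi\'c, Random algorithms for convex minimization problems, Math. Program. 129 (2011).
\bibitem{sk} M. Schliserman and T. Koren, Near-optimal last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2610.25469.
\bibitem{sz} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, Proc. ICML, 2013.
\bibitem{wb} M. Wang and D. P. Bertsekas, Stochastic first-order methods with random constraint projection, SIAM J. Optim. 26 (2016).
\end{thebibliography}

\end{document}
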